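\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sensitivity analysis of piecewise analytic evolution variational inequalities in $\R^n$ via finite switching and subanalyticity of the flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

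\begin{document}

\maketitle

\begin{abstract}
We study evolution variational inequalities in $\R^n$ in which the operator, the convex function and the initial state all depend on a finite-dimensional parameter. The data are piecewise analytic: locally, the nonsmooth part is a convex function (or a maximal monotone operator) which is analytic on finitely many polyhedra, composed with an analytic map that is a submersion in the state variable. We prove that, for bounded times, states and parameters, solutions switch between analytic modes a uniformly bounded number of times. On any compact subanalytic set of parameters for which the solutions exist and stay in a fixed ball, the solution map is then subanalytic and Lipschitz continuous. In particular it is directionally differentiable at every time and every parameter, without any strict complementarity, transversality or angle condition. Outside finitely many times, the derivative solves a linearized inclusion governed by the parameterized proto-derivative of Adly and Bourdin. The results apply to maximal monotone operators with polyhedral graph, and to analytic sweeping processes whose constraints have fixed normals or independent active gradients. Examples show that differentiability fails for $C^\infty$ data and that subanalyticity fails without the submersion condition.
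\end{abstract}

\tableofcontents

\section{Introduction}

All spaces below are Euclidean, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and \emph{analytic} means real analytic. Time is denoted by $s$ and time derivatives by a dot. The parameter is $p\in\R^d$, written $t$ when it is a scalar.

\subsection{Context of the paper}

The sensitivity of a static variational inequality is governed by second-order convex analysis. By the work of R.T.~Rockafellar, a proximity operator is directionally differentiable exactly when the underlying convex function is twice epi-differentiable \cite[Chapter~13]{RW}. S.~Adly and L.~Bourdin \cite{AB} extended this theory to problems in which all the data move with a parameter. They obtained the derivative of the solution as the solution of a linearized variational inequality.

\medskip

We consider the same question for the evolution problem
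\begin{equation}\label{evi}
\dot x(s)+A(s,p,x(s))+\partial f(s,p,x(s))\ni 0,\qquad x(0)=x_0(p),
\end{equation}
where the subdifferential is taken in the state variable. This problem includes subgradient flows \cite{Brezis}, projected dynamical systems and the sweeping processes of J.-J.~Moreau \cite{Moreau}. Here the static theory is not enough. M.~Brokate and C.~Christof \cite{BC} showed that the sweeping process generated by a full-dimensional polyhedron is directionally differentiable for all continuous inputs of bounded variation if and only if the polyhedron has no obtuse angle. Yet the projection onto any polyhedron is piecewise affine.

\medskip

The known positive results therefore rely on additional structure. They concern problems that reduce to Lipschitz differential equations \cite{PS}, problems with an order structure or an angle condition \cite{BlC,BC,BK,Christof,MR}, or reference trajectories that meet the boundary in a prescribed way \cite{LR}. The last kind of hypothesis bears on the unknown solution.

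\medskip

The difficulty is related to the \emph{Zeno phenomenon}, that is, the accumulation of changes of the active set. For continuous piecewise analytic or piecewise linear vector fields it was excluded by H.J.~Sussmann \cite{Sussmann} and in \cite{CPS,SP}. The velocity field of \eqref{evi} is discontinuous, and discontinuous piecewise constant fields in the plane can already switch infinitely often in finite time \cite{Filippov}. The non-Zeno results that we know for discontinuous systems require a special structure, such as two modes \cite{TC} or a particular form of the friction law \cite{HP}. Analytic data are also known to give uniqueness in impact dynamics \cite{Ballard}, where impacts may still accumulate, and tame data to give trajectories of finite length in sweeping processes \cite{DD}.

\subsection{Contributions of the paper}

We replace the hypotheses on the solution and on the angles by a regularity hypothesis on the data. A typical admissible function is
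$$ f(s,p,x)=\varphi\big(c(s,p),\Phi(s,p,x)\big), $$
where $c$ and $\Phi$ are analytic, $D_x\Phi$ is surjective, and $\varphi$ is convex in its second variable and analytic on each piece of a polyhedral subdivision of its polyhedral domain. The operator $A$ is analytic. Under these assumptions (Definition~\ref{defPA}), we prove the following.

\begin{enumerate}
\item[(i)] On compact sets of times, parameters and states, the number of switchings is uniformly bounded (Theorem~\ref{thmswitch}).
\item[(ii)] Suppose that $p$ ranges over a compact subanalytic set, that $x_0$ is Lipschitz continuous and subanalytic, and that the solutions exist on $[0,T]$ and stay in a fixed ball. Then $(s,p)\mapsto x(s,p)$ is subanalytic and Lipschitz continuous. It is directionally differentiable everywhere and has a convergent Puiseux expansion in every feasible direction (Theorem~\ref{thmflow}).
\item[(iii)] In the same setting, with a scalar parameter, the derivative solves the linearized inclusion outside finitely many times. For all but finitely many parameters it jumps only where the velocity does, and the jump is explicit if $\varphi$ does not depend on $c$ (Theorem~\ref{thmlin}).
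\end{enumerate}

The main work is the proof of (i). At a switching time, the principle of minimal norm selects a \emph{dominant mode}, and a certain energy increases by at least half the square of the velocity jump. This alone bounds nothing, because the jumps can be arbitrarily small. We therefore consider a minimal set of modes that could alternate without bound, and we magnify the motion normal to their common face. A Noetherian argument shows that the magnified velocities can be made asymptotically constant. The magnified energy then takes finitely many values and is monotone in time, which leads to a contradiction. The principle of minimal norm is classical \cite{Brezis}, and the use of Noetherianity to count switchings follows an idea familiar from Sussmann's work \cite{Sussmann0,Sussmann}.

\subsection{Applications and additional comments}

The theorems apply to every maximal monotone operator whose graph is a finite union of polyhedra. This class contains the subdifferentials of convex piecewise linear-quadratic functions and the maximal monotone operators generated by passive linear complementarity systems \cite{CS}. None of these systems has Zeno solutions. The theorems also apply to sweeping by a polyhedron with fixed normals and analytically moving faces, whatever its angles and even if its combinatorial type changes. Nonlinear analytic constraints are allowed when their active gradients are independent.

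\medskip

The scope of the results is delimited by examples. Analyticity cannot be replaced by $C^\infty$ regularity. At exceptional parameters, the jumps of the derivative are not determined by any fixed number of derivatives of the data. Finally, subanalyticity fails without the surjectivity of $D_x\Phi$.

\subsection{Organization of the paper}

Section~\ref{secrecall} collects background material. Section~\ref{secsetting} defines piecewise analytic operators and gives their local normal form. The three theorems are proved in Section~\ref{secmain}. Applications follow in Section~\ref{secappl} and counterexamples in Section~\ref{seccomments}.

\section{Recalls on polyhedra, subanalytic sets and proto-differentiability}\label{secrecall}

\subsection{Polyhedral complexes and fans}

Polyhedra are closed and convex. A \emph{complex} $\CC$ is a finite family of nonempty polyhedra, called \emph{cells}, which contains the nonempty faces of its members and in which two cells are disjoint or meet in a common face. The relative interiors $\ri\sigma$ of the cells form a partition of their union $|\CC|$. Any finite union of polyhedra is the union of a complex whose cells each lie in one of the given polyhedra: one cuts along all their defining hyperplanes.

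\medskip

A \emph{fan} is a complex of cones. Near any of its points, a complex coincides with a translate of a fan. We write $L_\sigma$ for the direction space of the affine hull of $\sigma$, and $T_\sigma(u)$ for the tangent cone at $u$. If $\kappa\subset\sigma$ are cells of a fan and $u\in\ri\kappa$, then
\begin{equation}\label{fan}
\sigma\cap L_\kappa=\kappa,\qquad T_\sigma(u)=\sigma+L_\kappa,\qquad \sigma \text{ and } \sigma+L_\kappa \text{ coincide near } u .
\end{equation}

\subsection{Subanalytic sets}

We call a set or a map \emph{definable} if it is globally subanalytic. For bounded sets this is the usual subanalyticity. We use the following facts \cite{vdD,vdDM}.

\begin{enumerate}
\item[(D1)] Semialgebraic sets are definable, and so is the restriction to a compact box of a map that is analytic near the box. Definability is preserved by finite unions, products, complements and projections, hence by first-order formulas.
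\item[(D2)] The fibers of a definable set have a uniformly bounded number of connected components. In particular, a definable subset of $\R$ of measure zero is finite.
\item[(D3)] Given finitely many definable subsets of a rectangle and finitely many definable maps on it, the first side can be cut into finitely many points and open intervals with the following property. Over each interval, the rectangle is a finite union of graphs of $C^2$ functions and of the open strips between them. The given maps are $C^2$ on each graph and each strip, and each graph or strip is contained in or disjoint from each given set.
\item[(D4)] A bounded definable function on $(0,1)$ is given near $0$ by a convergent power series in $t^{1/q}$, for some integer $q\ge1$.
\end{enumerate}

\subsection{Proto-differentiability of a parameterized set-valued map}\label{secproto}

Let $\mathcal G(\tau,\cdot):\R^n\rightrightarrows\R^n$ be defined for small $\tau\ge0$ and let $v\in\mathcal G(0,x)$. Following \cite{AB}, $\mathcal G$ is \emph{proto-differentiable} at $x$ for $v$ if the graphs of
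$$ w\mapsto \frac{\mathcal G(\tau,x+\tau w)-v}{\tau} $$
converge in the sense of Painlev\'e and Kuratowski as $\tau\downarrow0$. The limit is the graph of the \emph{proto-derivative} $D\mathcal G(x|v)$.

\medskip

Suppose that $\mathcal G(\tau,\cdot)=\partial f(\tau,\cdot)$, where the functions $f(\tau,\cdot)$ are convex, lower semicontinuous and finite at $x$. Suppose also that the quotients $w\mapsto\tau^{-2}\big(f(\tau,x+\tau w)-f(\tau,x)-\tau\langle v,w\rangle\big)$ epi-converge to a proper function $d^2_ef(x|v)$, the \emph{second epi-derivative}. Then $D\mathcal G(x|v)=\partial\big(d^2_ef(x|v)\big)$, see \cite[Section~4.1]{AB}.

\section{Setting, objective and piecewise analytic operators}\label{secsetting}

\subsection{Setting and main objective of the paper}

\begin{definition}[Model operator]
A map $B:\R^m\times\R^k\rightrightarrows\R^k$ is a \emph{model operator} if it has one of the following two forms.
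\begin{enumerate}
\item[(M1)] $B(c,\cdot)=\partial\varphi(c,\cdot)$, where $\varphi:\R^m\times\R^k\to\R\cup\{+\infty\}$ is convex in its second variable. Its domain is a polyhedron, and is a finite union of polyhedra on each of which $\varphi$ agrees with a function analytic near that polyhedron. Outside $\dom\varphi$, the value of $B$ is empty.
\item[(M2)] $B$ does not depend on $c$ and is maximal monotone. Its domain is a finite union of polyhedra, on each of which $B$ has a selection that extends analytically to a neighborhood.
\end{enumerate}
\end{definition}

\begin{definition}[Piecewise analytic operator]\label{defPA}
Let $\OO\subset\R\times\R^d\times\R^n$ be open. A map $\F:\OO\rightrightarrows\R^n$ is \emph{piecewise analytic} if, near each point of $\OO$, it can be written as
\begin{equation}\label{rep}
\F(s,p,x)=A(s,p,x)+D_x\Phi(s,p,x)^\top B\big(c(s,p),\Phi(s,p,x)\big),
\end{equation}
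where $B$ is a model operator, $A$, $c$ and $\Phi$ are analytic, and $D_x\Phi$ is surjective.
\end{definition}

\begin{example}
Let $f(s,p,x)=a(s,p)|x-b(s,p)|$ on $\R$, with $a\ge0$ and $b$ analytic. Then $\partial f$ is piecewise analytic: take $\varphi(c,\xi)=c|\xi|$ on $\R_+\times\R$, $c=a$ and $\Phi=x-b$. This is the one-dimensional model of \cite[Section~5.2]{AB}. Here $a$ may vanish and no condition is imposed on the derivatives of $b$.
\end{example}

A \emph{solution} of
\begin{equation}\label{di}
\dot x(s)+\F(s,p,x(s))\ni0
\end{equation}
is a locally absolutely continuous function satisfying \eqref{di} almost everywhere. Our objective is to describe its dependence on $p$ under the following assumption.

\begin{enumerate}
\item[(H)] $T>0$, $P\subset\R^d$ is compact and definable, and $K\subset\R^n$ is a closed ball. The operator $\F$ is piecewise analytic on an open set containing $[0,T]\times P\times K$. The map $x_0:P\to K$ is Lipschitz continuous and definable. For each $p\in P$, \eqref{di} has a solution $x(\cdot,p):[0,T]\to K$ with $x(0,p)=x_0(p)$.
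\end{enumerate}

Existence is thus part of (H). In the applications of Section~\ref{secappl} it follows from classical theorems.

\subsection{A local normal form}\label{secnormal}

It is convenient to treat $s$, $p$ and $c$ as state variables with a prescribed evolution. Write $u=(y,\xi)\in\R^l\times\R^n$ and $\pi u=y$. Let $V=\ker\pi$, and let $h^{\rm v}\in V$ be the second component of a vector $h$. A \emph{normal form} consists of a fan $\CC$ in $\R^l\times\R^n$, an open ball $\Omega$ centered at $0$, and the following data, analytic on $\Omega$:
\begin{itemize}
\item a vector field $Y(y)\in\R^l$;
\item a scalar product $\langle\cdot,\cdot\rangle_u$ on $V$, with norm $|\cdot|_u$;
\item for each cell $\sigma$, a vector $a_\sigma(u)\in\R^l\times\R^n$.
\end{itemize}
For $u\in|\CC|\cap\Omega$ and $w\in V$, put $\omega_u(w)=\langle a_\sigma(u),w\rangle$ if there is a cell $\sigma$ with $u\in\sigma$ and $w\in T_\sigma(u)$. Put $\omega_u(w)=+\infty$ otherwise. We require two conditions, the first of which makes $\omega_u$ well defined.
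\begin{enumerate}
\item[(N1)] If $\kappa\subset\sigma$ and $u\in L_\kappa\cap\Omega$, then $a_\sigma(u)-a_\kappa(u)$ is orthogonal to $L_\kappa$.
\item[(N2)] Each function $\omega_u$ is convex.
\end{enumerate}
A solution of the normal form is a locally absolutely continuous curve $u$ in $|\CC|\cap\Omega$ such that, almost everywhere,
\begin{equation}\label{nf}
\dot y=Y(y),\qquad \forall w\in V,\quad \langle\dot u^{\rm v},w\rangle_u+\omega_u(w)\ge0 .
\end{equation}

\begin{lemma}\label{lemnf}
Let $\F$ be piecewise analytic on $\OO$. Near each point of $\OO$, the graph of $\F$ is definable, and either $\F$ has empty values or the following holds. One can take $k=n$ in \eqref{rep}, and there is a normal form such that, up to a translation, $u=(s,p,c(s,p),\Phi(s,p,x))$ solves \eqref{nf} whenever $x$ solves \eqref{di}.
\end{lemma}

\begin{proof}
Complete $\Phi$ by linear functions of $x$ so that $J=D_x\Phi$ is invertible, and extend $B$ trivially to the new variables. In the variable $\xi=\Phi(s,p,x)$, the inclusion becomes
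$$ G\dot\xi+b+B(c,\xi)\ni0,\qquad G=(JJ^\top)^{-1},\qquad b=J^{-\top}A-G\,\partial_s\Phi, $$
where $G$ and $b$ are analytic in $(s,p,\xi)$. Let $y=(s,p,c)$ and $Y=(1,0,\partial_sc(s,p))$, and let $G$ define the scalar product. The domain of $B$ is closed, so we may assume that the point under consideration lies in it. Subdivide this domain into a complex subordinate to the given polyhedra and take the product with $\R^{1+d}$. After localization and translation, this gives the fan.

\medskip

In case (M1), let $\varphi_\sigma$ be the analytic function that agrees with $\varphi$ on $\sigma$, and put $a_\sigma=(0,0,\nabla_c\varphi_\sigma,\nabla_\xi\varphi_\sigma+b)$. If $\kappa\subset\sigma$, then $\varphi_\sigma=\varphi_\kappa$ on $\kappa$, hence on $L_\kappa\cap\Omega$. This gives (N1). Moreover $\omega_u-\langle b,\cdot\rangle$ is the directional derivative of the convex function $\varphi(c,\cdot)$ at $\xi$. This gives (N2) and
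\begin{equation}\label{supp}
b+B(c,\xi)=\{v\mid \forall w\in V,\ \langle v,w\rangle\le\omega_u(w)\}.
\end{equation}

In case (M2), let $m_\sigma$ be the analytic selection on $\sigma$, and put $a_\sigma=(0,0,0,m_\sigma+b)$. Let $w\in V\cap T_\sigma(u)$ and $v\in B(\xi)$. Monotonicity gives $\langle m_\sigma(\xi+\eps w)-v,w\rangle\ge0$ for small $\eps>0$. Hence $\langle m_\sigma(\xi),w\rangle$ is the value at $w$ of the support function of $B(\xi)$. By maximality, the domain of $B$ is convex and $B(\xi)$ is a closed convex set, stable under addition of normal vectors to the domain. Its support function is therefore $+\infty$ outside the tangent cone to the domain. This proves (N2) and \eqref{supp}. It also proves (N1) for $u\in\ri\kappa$, and then on $L_\kappa\cap\Omega$ by analyticity.

\medskip

In both cases \eqref{supp} yields \eqref{nf}, and it describes the graph of $\F$ by a first-order formula.
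\end{proof}

Each cell of a normal form carries a vector field. For $u\in\Omega$ and $\eta\in\pi L_\sigma$, let $X_\sigma(u,\eta)$ be the unique minimizer and $e_\sigma(u,\eta)$ the minimal value of the problem
$$ \min\Big\{\tfrac12|h^{\rm v}|_u^2+\langle a_\sigma(u),h\rangle \;\Big|\; h\in L_\sigma,\ \pi h=\eta\Big\}. $$
Both are analytic. Among the feasible vectors, the minimizer is characterized by
\begin{equation}\label{euler}
\forall w\in V\cap L_\sigma,\quad \langle X_\sigma(u,\eta)^{\rm v},w\rangle_u+\langle a_\sigma(u),w\rangle=0 .
\end{equation}
Let $\kappa\subset\sigma$, $u\in L_\kappa\cap\Omega$ and $\eta\in\pi L_\kappa$. By (N1), the quadratic functions associated with $\kappa$ and $\sigma$ agree on $L_\kappa$. Therefore
\begin{equation}\label{pyth}
e_\kappa(u,\eta)=e_\sigma(u,\eta)+\tfrac12\,|X_\sigma(u,\eta)-X_\kappa(u,\eta)|_u^2 .
\end{equation}
When $\eta$ is the orthogonal projection of $Y(\pi u)$ onto $\pi L_\sigma$, we simply write $X_\sigma(u)$ and $e_\sigma(u)$. The analytic field $X_\sigma$ on $\Omega$ is the \emph{mode} of $\sigma$. Along a solution, $\sigma(s)$ denotes the cell whose relative interior contains $u(s)$.

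\begin{lemma}\label{lemmode}
Every solution of \eqref{nf} satisfies $\dot u(s)=X_{\sigma(s)}(u(s))$ for almost every $s$.
\end{lemma}

\begin{proof}
At almost every time with $u\in\ri\sigma$ we have $\dot u\in L_\sigma$, and hence $Y(y)=\pi\dot u\in\pi L_\sigma$. Testing \eqref{nf} with $\pm w$ for $w\in V\cap L_\sigma$ gives \eqref{euler}.
\end{proof}

\subsection{A monotonicity inequality between different parameters}

\begin{lemma}\label{lemmono}
Let $\F$ be piecewise analytic on $\OO$, let $\KK\subset\OO$ be compact and let $M>0$. There is $C$ such that
\begin{equation}\label{mono}
\langle v_1-v_2,x_1-x_2\rangle\ge-C\big(|p_1-p_2|\,|v_1-v_2|+|p_1-p_2|^2+|x_1-x_2|^2\big)
\end{equation}
whenever $(s,p_i,x_i)\in\KK$, $v_i\in\F(s,p_i,x_i)$ and $|v_i|\le M$ for $i=1,2$.
\end{lemma}

\begin{proof}
We write $[x]=x_1-x_2$, and similarly for the other variables. We first show that a model operator satisfies
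\begin{equation}\label{monoB}
\langle[\lambda],[\xi]\rangle\ge-C\,|[c]|\,\big(|[\lambda]|+|[\xi]|\big)
\end{equation}
for $(c_i,\xi_i,\lambda_i)$ in a bounded part of its graph. This is clear in case (M2). It is also clear when $|[c]|$ is bounded away from zero. So consider case (M1) with $|[c]|$ small.

\medskip

Subdivide $\dom\varphi$ into a complex as above. Choose $\eps>0$ such that each $\eps\nabla\varphi_\sigma$ is $\frac12$-Lipschitz on the intersection of $\sigma$ with a large ball, which contains all the points $(c_i,\xi_i)$ well inside it. For $c$ in the segment from $c_1$ to $c_2$, put
$$ \chi(c)=\prox_{\eps\varphi(c,\cdot)}(\xi_1+\eps\lambda_1), $$
so that $\chi(c_1)=\xi_1$. The nonempty slices of a polyhedron depend continuously on $c$ \cite[Example~9.35]{RW}, and $\varphi$ is continuous on its domain. Thus $\varphi(c,\cdot)$ is continuous in $c$ for epi-convergence, and $\chi$ is continuous by Attouch's theorem \cite[Theorem~12.35]{RW}.

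\medskip

Suppose that $(c,\chi(c))$ and $(c',\chi(c'))$ lie in the ball and in the same $\ri\sigma$. Let $g=\chi(c)-\chi(c')$, and let $g'$ be the difference of the values of $\eps\nabla_\xi\varphi_\sigma$ at these two points. Choose $\delta$ with $(c-c',\delta)\in L_\sigma$ and $|\delta|\le C|c-c'|$. Since $(0,g-\delta)\in L_\sigma$, the two optimality conditions give $\langle g+g',g-\delta\rangle=0$. Hence
$$ |g|\le2|\delta|+|g'|\le 2|\delta|+\tfrac12\big(|g|+|c-c'|\big), $$
so that $|g|\le C|c-c'|$. A continuous map on a segment is $C$-Lipschitz if it is $C$-Lipschitz on each set of a finite cover. Thus $\chi$ is $C$-Lipschitz as long as its graph stays in the ball, and therefore on the whole segment when $|[c]|$ is small.

\medskip

Let $\gamma=\chi(c_2)-\xi_1$. Then $|\gamma|\le C|[c]|$ and $\lambda_1-\gamma/\eps\in B(c_2,\xi_1+\gamma)$. The monotonicity of $B(c_2,\cdot)$ gives $\langle[\lambda]-\gamma/\eps,[\xi]+\gamma\rangle\ge0$, and \eqref{monoB} follows.

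\medskip

Inequality \eqref{mono} is trivial if $|[p]|+|[x]|$ is bounded away from zero. By compactness we may therefore assume that both points lie in one of finitely many compact boxes on which \eqref{rep} holds. Write $v_i=A_i+D_x\Phi_i^\top\lambda_i$ and $\xi_i=\Phi(s,p_i,x_i)$. By surjectivity, the $\lambda_i$ are bounded and $|[\lambda]|\le C(|[v]|+|[p]|+|[x]|)$. Since $[\xi]=D_x\Phi_1[x]+O(|[p]|+|[x]|^2)$, we get
$$ \langle[v],[x]\rangle=\langle[\lambda],[\xi]\rangle+O\big(|[\lambda]|\,|[p]|+|[p]|^2+|[x]|^2\big). $$
Together with \eqref{monoB}, this proves \eqref{mono}.
\end{proof}

\section{Main results}\label{secmain}

Sections~\ref{secdom} and~\ref{secswitch} bound the number of switchings, first for a normal form and then globally. Section~\ref{secsens} derives the sensitivity results.

\subsection{Dominant mode}\label{secdom}

Let $u$ solve \eqref{nf} on an open interval $I$. We call $I$ \emph{regular} if, for every cell $\kappa$, the relation $y(s)\in\pi L_\kappa$ holds either for all $s\in I$ or for none. In the first case $\kappa$ is called \emph{available}, and then $\pi X_\kappa(u)=Y(y)$ on $I$. On a regular interval, every cell met by $u$ is available.

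\medskip

Let $\Sigma(s)$ be the set of cells $\sigma$ such that $\{r\mid\sigma(r)=\sigma\}$ has positive measure in every neighborhood of $s$. Define $\Sigma^+(s)\subset\Sigma(s)$ in the same way with right neighborhoods. The following properties are immediate.
\begin{itemize}
\item $u(s)\in\sigma$ for every $\sigma\in\Sigma(s)$.
\item $\sigma(s)\in\Sigma(s)$ for almost every $s$.
\item $\Sigma(r)\subset\Sigma(s)$ for $r$ near $s$.
\item If $\tau\in\Sigma^+(s)$, then $\tau\in\Sigma(r)$ for some times $r>s$ arbitrarily close to $s$.
\end{itemize}

\begin{lemma}\label{lemdom}
Let $I$ be regular and $s\in I$. There is a cell $\tau\in\Sigma^+(s)$, called \emph{dominant} at $s$, such that, at the point $u=u(s)$,
\begin{equation}\label{dom}
\forall\sigma\in\Sigma(s),\quad e_\tau(u)-e_\sigma(u)\ge\tfrac12|X_\tau(u)-X_\sigma(u)|_u^2,
\end{equation}
and such that $X_\tau(u)=X_{\sigma(s)}(u)$ if $\sigma(s)\in\Sigma(s)$.
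\end{lemma}

\begin{proof}
Put $u_0=u(s)$, $\kappa=\sigma(s)$ and $\zeta=X_\kappa(u_0)$. Norms and subdifferentials in $V$ refer in this proof to $\langle\cdot,\cdot\rangle_{u_0}$. Each $\sigma\in\Sigma(s)$ contains $\kappa$, and $w_\sigma=X_\sigma(u_0)-\zeta$ lies in $V$. By (N2), the function
$$ \psi(w)=\omega_{u_0}(w)+\langle\zeta^{\rm v},w\rangle_{u_0} $$
is convex, polyhedral and positively homogeneous on $V$.

\medskip

We pass to a frame that moves with $\kappa$. Let $\Lambda:\pi L_\kappa\to L_\kappa$ be a linear right inverse of $\pi$. Since $\kappa$ is available, we can define
$$ q(r)=u(r)-u_0-(r-s)\zeta-\Lambda\big(y(r)-y(s)-(r-s)Y(y(s))\big). $$
Then $q(r)\in V$, $q(s)=0$ and $q(r)-u(r)\in L_\kappa$. By \eqref{fan}, $\psi(q(r))$ is finite for $r$ near $s$. By Lemma~\ref{lemmode}, $\dot q(r)=w_{\sigma(r)}+o(1)$ as $r\to s$ outside a null set.

\medskip

We claim that, if $r$ is near $s$ and $\sigma=\sigma(r)$ belongs to $\Sigma(s)$, then
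\begin{equation}\label{claim}
-w_\sigma\in\partial\psi(q(r))\subset\partial\psi(0).
\end{equation}
The inclusion on the right follows from homogeneity. For the other one, write \eqref{nf} along a sequence of times tending to $s$ at which $u\in\ri\sigma$ and $\dot u=X_\sigma(u)$. In the limit we obtain
\begin{equation}\label{limvi}
\langle\zeta^{\rm v}+w_\sigma,w\rangle_{u_0}+\langle a_{\sigma'}(u_0),w\rangle\ge0
\quad\text{for all }\sigma'\supset\sigma,\ w\in V\cap(\sigma'+L_\sigma).
\end{equation}
Now let $w$ be a feasible direction for $\dom\psi$ at $q(r)$. There is a cell $\sigma'\supset\kappa$ such that $q(r)+\eps w\in\sigma'+L_\kappa$ for all small $\eps\ge0$. Since $u(r)$ is near $u_0$, \eqref{fan} gives $u(r)+\eps w\in\sigma'$ for small $\eps\ge0$. Hence $\sigma'\supset\sigma$ and $w\in\sigma'+L_\sigma$. Inequality \eqref{limvi} then reads $\psi'(q(r);w)+\langle w_\sigma,w\rangle_{u_0}\ge0$, which proves \eqref{claim}.

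\medskip

Let $-w_*$ be the element of least norm of $\partial\psi(0)$. By \eqref{claim},
\begin{equation}\label{obtuse}
\forall\sigma\in\Sigma(s),\quad\langle w_\sigma-w_*,w_*\rangle_{u_0}\ge0 .
\end{equation}
The function $\psi\circ q$ is Lipschitz continuous near $s$. By \eqref{claim}, its derivative equals $-\langle w_{\sigma(r)},\dot q(r)\rangle_{u_0}$ almost everywhere. Therefore, as $\delta\downarrow0$,
\begin{align*}
\int_s^{s+\delta}|w_{\sigma(r)}|_{u_0}^2\,dr&=-\psi(q(s+\delta))+o(\delta)\\
&\le\langle w_*,q(s+\delta)\rangle_{u_0}+o(\delta)=\int_s^{s+\delta}\langle w_*,w_{\sigma(r)}\rangle_{u_0}\,dr+o(\delta).
\end{align*}
With \eqref{obtuse}, this gives $\int_s^{s+\delta}|w_{\sigma(r)}-w_*|_{u_0}^2\,dr=o(\delta)$. There are finitely many cells, so $w_\tau=w_*$ for some $\tau\in\Sigma^+(s)$. By \eqref{pyth} and \eqref{obtuse},
$$ e_\tau(u_0)-e_\sigma(u_0)=\tfrac12|w_\sigma|_{u_0}^2-\tfrac12|w_*|_{u_0}^2\ge\tfrac12|w_\sigma-w_*|_{u_0}^2, $$
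which is \eqref{dom}. If $\kappa\in\Sigma(s)$, then $w_\kappa=0$ and \eqref{obtuse} forces $w_*=0$.
\end{proof}

\subsection{A uniform bound on the number of switchings}\label{secswitch}

For a solution $u$ of \eqref{nf} on an interval $I$, let $N(u,I)\le+\infty$ be the least number of subintervals into which $I$ can be cut so that, on each of them, $u$ is an integral curve of a single mode. This number is subadditive in $I$.

\medskip

A \emph{bad sequence} is a sequence of solutions $u_j$ on regular open intervals $I_j$ such that
$$ |I_j|\to0,\qquad \sup_{I_j}|u_j|\to0,\qquad N(u_j,I_j)\to+\infty . $$
A \emph{refinement} is a bad sequence obtained from it by passing to a subsequence and to open subintervals. If each $I_j$ is cut into a bounded number of pieces, subadditivity shows that suitable pieces form a refinement. We say that functions $W_j:I_j\to\R^q$ \emph{have a limit direction} if they do not vanish and $W_j/|W_j|$ converges uniformly to a constant vector. The symbols $O$ and $o$ below are uniform on $I_j$ as $j\to\infty$.

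\begin{lemma}\label{lemline}
Given a bad sequence, let $W_j:I_j\to\R^q$ be locally absolutely continuous. Suppose that $\dot W_j=\rho_j\,(\eta+o(1))$ almost everywhere, where $\rho_j>0$ and $\eta\ne0$ is a constant vector. Then $W_j$ has a limit direction on some refinement.
\end{lemma}

\begin{proof}
We may assume that $|\eta|=1$. For large $j$ the function $\vartheta=\langle W_j,\eta\rangle$ is strictly increasing. We can write $W_j=\vartheta\eta+\phi_j(\vartheta)$, where $\phi_j$ has values in $\eta^\perp$ and is $\eps_j$-Lipschitz with $\eps_j\to0$. Extend $\phi_j$ to $\R$ by constants and put $\tilde W_j=\vartheta\eta+\phi_j(0)$. Then
$$ |W_j-\tilde W_j|\le\eps_j|\vartheta|\le\eps_j|\tilde W_j|, $$
so it is enough to treat $\tilde W_j$. This point moves monotonically along a line. For every integer $i$, we can therefore remove at most $4i$ points from $I_j$ so that, on each remaining interval, $\tilde W_j$ does not vanish and its direction varies by at most $1/i$. Choose increasing indices $j_i$ with $N(u_{j_i},I_{j_i})\ge i(4i+1)$. One of the remaining intervals then has $N\ge i$. We conclude by compactness of the sphere.
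\end{proof}

\begin{proposition}\label{proplocal}
For every normal form, there are $r>0$ and an integer $N$ such that $N(u,I)\le N$ for every solution with $|I|\le r$ and $\sup_I|u|\le r$.
\end{proposition}

\begin{proof}
Suppose not. The local flow of $Y$ is analytic. Along a short integral curve near $0$, the set of times where $y\in\pi L_\kappa$ is therefore either the whole interval or finite, and by (D1) and (D2) its cardinality is then uniformly bounded. Cutting at these times produces a bad sequence. We will repeatedly pass to refinements, and we omit the index $j$. We may assume that the set of available cells does not depend on $j$.

\medskip

\noindent\emph{Step 1: a minimal family of cells.} Let $\Q$ be the set of cells whose relative interior is occupied during a set of times of positive measure. Among all bad sequences for which $\Q$ does not depend on $j$, choose one that minimizes the cardinality of $\Q$. Every refinement then has the same set $\Q$ for large $j$. By Lemma~\ref{lemmode}, $\Q$ has at least two elements. Put
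$$ S=\bigcap_{\sigma\in\Q}\sigma,\qquad L=L_S,\qquad \nu=\Pi u, $$
where $\Pi$ is the orthogonal projector onto $L^\perp$. The function $\nu$ is not identically zero, since otherwise \eqref{fan} would give $\Q=\{S\}$. We claim that
\begin{equation}\label{nodir}
\nu\text{ has a limit direction on no refinement.}
\end{equation}
Suppose that $h\in L^\perp$ is such a direction. Each $\sigma\in\Q$ is visited, so $h$ belongs to the closed cone $\sigma+L$. Take $u_1\in\ri S$. By \eqref{fan}, for small $\eps>0$ the point $u_1+\eps h$ lies in every $\sigma\in\Q$, hence in $S$. Thus $h\in L$, which is absurd. The remaining steps contradict \eqref{nodir}.

\medskip

\noindent\emph{Step 2: the motion along $L$ is almost autonomous.} Let $\sigma$ and $\tau$ be available cells, and let $\kappa$ be a cell with $S\subset\kappa\subset\sigma\cap\tau$. Along the solution, $X_\sigma(u)-X_\tau(u)$ lies in $V$. Since $\dist(u,L_\kappa)\le|\nu|$, \eqref{euler} and (N1) give
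\begin{equation}\label{almostorth}
\forall w\in V\cap L_\kappa,\quad\langle X_\sigma(u)-X_\tau(u),w\rangle_u=O(|\nu|\,|w|).
\end{equation}
Let $V_u$ be the orthogonal complement of $V\cap L$ in $V$ for $\langle\cdot,\cdot\rangle_u$, and fix a complement $U$ of $L+V$. Let $R(u)$ be the projector onto $L$ along $V_u\oplus U$. It is analytic in $u$. Put
$$ \bar u=R(u)u=u-\nu+R(u)\nu\in L . $$
Then $\bar u=u+O(|\nu|)$ and, since $\dot u$ is bounded, $\dot{\bar u}=R(u)\dot u+O(|\nu|)$. By \eqref{almostorth} with $\kappa=S$, we have $R(u)(X_\sigma(u)-X_\tau(u))=O(|\nu|)$ for $\sigma,\tau\in\Q$. Fix $\sigma_0\in\Q$ and let $Z$ be the restriction of $RX_{\sigma_0}$ to $L\cap\Omega$. We obtain
\begin{equation}\label{tangential}
\dot{\bar u}=Z(\bar u)+O(|\nu|).
\end{equation}

\noindent\emph{Step 3: freezing the magnified velocities.} For $\sigma,\tau\in\Q$, write $\sigma\sim\tau$ if $\sigma\cap\tau$ is available. Consider the analytic map
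$$ \beta=\Big((\Pi X_\sigma)_{\sigma\in\Q},\ (X_\sigma-X_{\sigma\cap\tau})_{\sigma\sim\tau}\Big). $$
Let $\beta_0$ be its restriction to $L\cap\Omega$, and let $\beta_{i+1}=(D\beta_i)Z$. The ring of germs of analytic functions at $0\in L$ is Noetherian. Hence there is $m$ such that $|\beta_{m+1}|\le C\sum_{i\le m}|\beta_i|$ near $0$. Put
$$ W_i=\big(\nu,\beta_0(\bar u),\dots,\beta_i(\bar u)\big). $$
By Lemma~\ref{lemmode}, $\dot\nu=O(|W_0|)$. Together with \eqref{tangential}, this yields
\begin{equation}\label{chain}
\dot W_i=\big(0,\dots,0,\beta_{i+1}(\bar u)\big)+O(|W_i|),\qquad \dot W_m=O(|W_m|).
\end{equation}
Since $\nu\not\equiv0$, Gronwall's lemma shows that $W_m$ does not vanish. Its direction varies by $O(|I_j|)$, so $W_m$ has a limit direction along a subsequence.

\medskip

Suppose that $W_{i+1}=(W_i,\beta_{i+1}(\bar u))$ has the limit direction $(h',h'')$. If $h'\ne0$, then $W_i$ has a limit direction. If $h'=0$, then \eqref{chain} gives
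$$ \dot W_i=|\beta_{i+1}(\bar u)|\,\big((0,\dots,0,h'')+o(1)\big), $$
and Lemma~\ref{lemline} provides a limit direction for $W_i$ on a refinement. By downward induction we may assume that $W_0$ has a limit direction. By \eqref{nodir}, its $\nu$-component is zero. Hence $\rho=|\beta_0(\bar u)|$ is positive, $\nu=o(\rho)$, and $\beta(u)/\rho$ converges uniformly to a unit vector. In particular there are constant vectors $\eta_\sigma$ with
\begin{equation}\label{eta}
\Pi X_\sigma(u)=\rho\,(\eta_\sigma+o(1)),\qquad\sigma\in\Q .
\end{equation}

These vectors are not all zero. To see this, let $\sigma\sim\tau$, $\kappa=\sigma\cap\tau$ and $h=X_\sigma(u)-X_\kappa(u)\in V$. Since $X_\kappa(u)\in L_\kappa$ and $L\subset L_\kappa$,
$$ \dist(h,V\cap L_\kappa)\le C\dist(h,L_\kappa)\le C|\Pi X_\sigma(u)| . $$
By \eqref{almostorth}, the projection of $h$ onto $V\cap L_\kappa$ for $\langle\cdot,\cdot\rangle_u$ is $O(|\nu|)$. Thus $|h|\le C(|\Pi X_\sigma(u)|+|\nu|)$. If all the $\eta_\sigma$ vanished, $\beta(u)/\rho$ would tend to zero.

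\medskip

\noindent\emph{Step 4: limiting energies.} For $\sigma\sim\tau$, define along the solution
$$ E_{\sigma\tau}=\tfrac12|X_\sigma(u)-X_{\sigma\cap\tau}(u)|_u^2-\tfrac12|X_\tau(u)-X_{\sigma\cap\tau}(u)|_u^2 . $$
By Step~3, $E_{\sigma\tau}/\rho^2$ converges uniformly to a constant $E^*_{\sigma\tau}=-E^*_{\tau\sigma}$. Identity \eqref{pyth} applies at the point $\bar u\in L\subset L_{\sigma\cap\tau}$, with $\eta=Y(y)$. Moreover $X_\kappa(\bar u,Y(y))=X_\kappa(u)+O(|\nu|)$ for every available cell $\kappa$. Since $\nu=o(\rho)$, it follows that
$$ E_{\sigma\tau}=e_\tau(\bar u,Y(y))-e_\sigma(\bar u,Y(y))+o(\rho^2). $$
Thus the sum of the numbers $E^*_{\sigma\tau}$ along any closed path of the graph $(\Q,\sim)$ is zero. Consequently there are real numbers $\ell_\sigma$ such that $E^*_{\sigma\tau}=\ell_\tau-\ell_\sigma$ whenever $\sigma\sim\tau$.

\medskip

\noindent\emph{Step 5: the limiting energy is monotone.} For each $s$, choose a dominant cell $\tau=\tau(s)$. Let $\sigma\in\Sigma(s)$. Then $u(s)\in\sigma\cap\tau$, so $\sigma\sim\tau$, and \eqref{pyth} gives $E_{\sigma\tau}=e_\tau(u)-e_\sigma(u)$ at time $s$. Divide \eqref{dom} by $\rho^2$ and use \eqref{eta}. There are finitely many pairs of cells, so there is $\alpha>0$ such that, for all large $j$ and all $s\in I_j$,
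\begin{equation}\label{labels}
\forall\sigma\in\Sigma(s),\quad\ell_{\tau(s)}-\ell_\sigma\ge\alpha\,|\eta_{\tau(s)}-\eta_\sigma|^2 .
\end{equation}
Put $\ell(s)=\ell_{\tau(s)}$ and $\eta(s)=\eta_{\tau(s)}$. From \eqref{labels} and the properties of $\Sigma$ and $\Sigma^+$ we obtain the following.
\begin{enumerate}
\item[(a)] For $r$ near $s$ we have $\ell(r)\le\ell(s)$, with equality only if $\eta(r)=\eta(s)$.
\item[(b)] There are times $r>s$ arbitrarily close to $s$ with $\ell(r)\ge\ell(s)$.
\end{enumerate}
Let $s_1<s_2$. By (a), the set $\{s\in[s_1,s_2]\mid\ell(s)\ge\ell(s_1)\}$ is closed. By (b), its largest element is $s_2$. Hence $\ell$ is nondecreasing. The number of its values is at most the cardinality of $\Q$, so it is constant on each interval of some refinement. By (a), $\eta(\cdot)$ is then locally constant, hence constant, on each of these intervals.

\medskip

The last assertion of Lemma~\ref{lemdom} and \eqref{eta} show that, for large $j$, $\eta_{\sigma(s)}=\eta(s)$ for almost every $s$. By Step~1, every cell of $\Q$ is still occupied on a set of positive measure. All the $\eta_\sigma$ are therefore equal to one vector $\eta_*$, which is nonzero by Step~3. Thus $\dot\nu=\rho\,(\eta_*+o(1))$, and Lemma~\ref{lemline} contradicts \eqref{nodir}.
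\end{proof}

\begin{theorem}[Finite switching]\label{thmswitch}
Let $\F$ be piecewise analytic on $\OO$ and let $\KK\subset\OO$ be compact. There are an integer $N$, finitely many compact boxes $\KK_i\subset\OO$, and maps $b_i$ analytic near $\KK_i$, with the following property. Let $x$ solve \eqref{di} on an interval $I$, for any parameter $p$, with $(s,p,x(s))\in\KK$ for all $s\in I$. Then $I$ can be cut into at most $N$ subintervals on each of which, for some $i$,
$$ (s,p,x(s))\in\KK_i\qquad\text{and}\qquad\dot x(s)=b_i(s,p,x(s)). $$
In particular these solutions have a common Lipschitz constant.
\end{theorem}

\begin{proof}
Cover $\KK$ by the interiors of finitely many compact boxes, each so small that Lemma~\ref{lemnf} and Proposition~\ref{proplocal} apply to it. In the original variables, the modes become analytic fields $b_i$ near these boxes; we repeat each box once for each of its modes. By Lemma~\ref{lemmode}, the velocities of the solutions under consideration are uniformly bounded. By Lebesgue's covering lemma, there is then $\delta>0$ such that each piece of solution of duration at most $\delta$ stays in one box. After decreasing $\delta$, Proposition~\ref{proplocal} applies to each such piece. The length of $I$ is bounded, and the result follows.
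\end{proof}

\subsection{Subanalyticity of the flow and sensitivity analysis}\label{secsens}

\begin{theorem}[Dependence on the data]\label{thmflow}
Under \textup{(H)}, the solution $x(\cdot,p):[0,T]\to K$ is unique and the following assertions hold.
\begin{enumerate}
\item[\rm(i)] The map $(s,p)\mapsto x(s,p)$ is subanalytic on $[0,T]\times P$.
\item[\rm(ii)] The map $p\mapsto x(\cdot,p)$ is Lipschitz continuous from $P$ into $W^{1,1}(0,T;\R^n)$, and $(s,p)\mapsto x(s,p)$ is Lipschitz continuous.
\item[\rm(iii)] Let $s\in[0,T]$, $p\in P$ and $h\in\R^d$, with $p+\tau h\in P$ for small $\tau\ge0$. There is an integer $q\ge1$ such that, for small $\tau\ge0$,
$$ x(s,p+\tau h)=x(s,p)+\sum_{i\ge q}z_i\,\tau^{i/q}, $$
where the series converges. In particular $x(s,\cdot)$ is differentiable at $p$ in the direction $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
The velocities are bounded by Theorem~\ref{thmswitch}. Uniqueness therefore follows from \eqref{mono} with $p_1=p_2$ and Gronwall's lemma.

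\medskip

(i) Choose $\delta>0$ such that the flow of each field $(1,0,b_i)$ is analytic near $[0,\delta]\times\KK_i$. By (D1), its restriction to this box is definable. By Theorem~\ref{thmswitch}, there is $N'$ such that every solution is a concatenation of $N'$ arcs of these flows, each contained in the corresponding box and of duration between $0$ and $\delta$.

\medskip

There are finitely many possible sequences of fields. For each of them, the concatenation starting from $(0,p,x_0(p))$ is a definable function of $p$, of the $N'$ durations and of time. It is the solution if and only if its total duration is $T$, it stays in $K$, and the set of times at which \eqref{di} fails contains no open interval. Indeed this set of times is definable by Lemma~\ref{lemnf}, so it is finite as soon as it has empty interior. These are first-order conditions, and (i) follows from (D1).

\medskip

(ii) Put $g=x(\cdot,p_1)-x(\cdot,p_2)$, $\eps=|p_1-p_2|$ and $\gamma=\max|g|$. By (i) and (D2), $[0,T]$ can be cut into intervals on which every component of $g$ is monotone, and their number is bounded independently of $p_1$ and $p_2$. Hence
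\begin{equation}\label{var}
\int_0^T|\dot g|\,ds\le C\gamma .
\end{equation}
Lemma~\ref{lemmono} gives $\frac{d}{ds}|g|^2\le C(\eps|\dot g|+\eps^2+|g|^2)$, and $|g(0)|\le C\eps$. By Gronwall's lemma and \eqref{var}, $\gamma^2\le C(\eps\gamma+\eps^2)$. Thus $\gamma\le C\eps$. Assertion (ii) follows from \eqref{var} and the bound on the velocities.

\medskip

(iii) By (i) and (ii), the difference quotient $(x(s,p+\tau h)-x(s,p))/\tau$ is definable and bounded. Apply (D4) to its components.
\end{proof}

\begin{remark}
By \cite{BDL}, assertions (i) and (ii) also imply that $x(s,\cdot)$ is semismooth in the interior of $P$.
\end{remark}

We now describe the derivative. It is enough to consider a scalar parameter.

\begin{theorem}[The linearized problem]\label{thmlin}
Assume \textup{(H)} with $P=[0,1]$. For $t\in[0,1)$, let $z(s)$ be the right derivative of $x(s,\cdot)$ at $t$.
\begin{enumerate}
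\item[\rm(i)] The function $z$ is bounded and subanalytic. For all but finitely many $s$, the parameterized map $(\tau,x)\mapsto\F(s,t+\tau,x)$ has a proto-derivative $\F'_s$ at $x(s,t)$ for $-\dot x(s,t)$, and
\begin{equation}\label{lin}
\dot z(s)+\F'_s(z(s))\ni0 .
\end{equation}
Absolutely continuous solutions of \eqref{lin} are determined, forward in time, by their initial value.
\item[\rm(ii)] For all but finitely many $t$, the following holds. We have $z(0^+)=x_0'(t)$. At any $s\in(0,T)$, let $z^\pm$ and $w^\pm$ be the one-sided limits of $z$ and $\dot x(\cdot,t)$, and put $\Delta=w^--w^+$. If $\Delta=0$, then $z^+=z^-$. If $\Delta\ne0$, and if \eqref{rep} holds near $(s,t,x(s,t))$ with $B$ independent of $c$, then
\begin{equation}\label{jump}
z^+=z^--\frac{\langle\Delta,z^-\rangle+\langle\mu,\partial_t\Phi\rangle}{\langle\Delta,w^-\rangle+\langle\mu,\partial_s\Phi\rangle}\,\Delta,
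\qquad\text{where } D_x\Phi^\top\mu=\Delta .
\end{equation}
The denominator is at least $|\Delta|^2$.
\item[\rm(iii)] For every $t\in[0,1)$ and every $s$, $z(s)=\lim_{t'\downarrow t}\partial_tx(s,t')$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $z_\tau(s)=(x(s,t+\tau)-x(s,t))/\tau$. This function of $(s,\tau)$ is bounded and definable, and so is its limit $z$. Apply (D3) in the variables $(s,\tau)$. For all but finitely many $s$, we obtain a neighborhood of $s$ on which, for all small $\tau$, the function $x(\cdot,t+\tau)$ is $C^2$ and satisfies \eqref{di} everywhere, and each component of $\ddot z_\tau$ has a fixed sign. Each component of $z_\tau$ is then convex or concave there. Pointwise convergence thus implies $\dot z_\tau(s)\to\dot z(s)$, except at the finitely many points where $z$ is not differentiable. Moreover,
\begin{equation}\label{quot}
-\dot z_\tau(s)\in\frac{\F\big(s,t+\tau,x(s,t)+\tau z_\tau(s)\big)+\dot x(s,t)}{\tau}.
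\end{equation}
The distance from a fixed point to the graph of the difference quotient in \eqref{quot} is, after truncation, a definable function of small $\tau$. It has a limit by (D4). The inner and outer limits of these graphs therefore coincide, so $\F'_s$ exists. Letting $\tau\downarrow0$ in \eqref{quot} gives \eqref{lin}. By \eqref{mono} with $p_1=p_2$, the operator $\F'_s+C\,\mathrm{Id}$ is monotone, with $C$ independent of $s$. This gives uniqueness.

\medskip

(ii) Apply (D3) in the variables $(t,s)$ to the map $x$, to the set where \eqref{di} holds, and to the sets where $(s,t,x)\in\KK_i$ and $\dot x=b_i$. Near any $t$ outside a finite set, we obtain $C^2$ curves $0=\theta_0(t)<\dots<\theta_M(t)=T$ along which $x$ is $C^2$. By Theorem~\ref{thmswitch}, on each strip between them $x$ is obtained from its values on the lower curve by the flow of one field $b_i$. Hence $x$ is $C^1$ up to the boundary of each strip. In particular $z(0^+)=x_0'(t)$. Differentiating $x(\theta(t),t)$ from both sides of an interior curve $\theta$ gives
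\begin{equation}\label{hadamard}
z^+=z^-+\theta'(t)\,\Delta .
\end{equation}
This settles the case $\Delta=0$.

\medskip

Suppose now that $B$ does not depend on $c$. Put $\xi=\Phi(s,t,x)$ and define $\lambda$ by $\dot x+A+D_x\Phi^\top\lambda=0$. Its one-sided limits $\lambda^\pm$ on the curve belong to $B(\xi)$, and $\mu=\lambda^+-\lambda^-$. Apply the monotonicity of $B$ to the pair $(\xi,\lambda^-)$ at the given point and to the pairs $(\xi,\lambda)$ at nearby points of the closed upper strip. Approaching in the time direction, and then along the curve from both sides, we find
$$ \langle\mu,\dot\xi^+\rangle\ge0,\qquad\Big\langle\mu,\frac{d}{dt}\xi(\theta(t),t)\Big\rangle=0 . $$
The denominator in \eqref{jump} equals $\langle\mu,\dot\xi^-\rangle=\langle\mu,\dot\xi^+\rangle+|\Delta|^2$, so it is at least $|\Delta|^2$. Computing the second relation from the lower strip shows that the fraction in \eqref{jump} equals $-\theta'(t)$. Formula \eqref{jump} now follows from \eqref{hadamard}.

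\medskip

(iii) The function $t'\mapsto\partial_tx(s,t')$ is defined outside a finite set, bounded and definable. It has a right limit at $t$, which is necessarily the right derivative.
\end{proof}

\begin{remark}
Let $\F=A+\partial f$, and suppose that $f(s,t+\cdot,\cdot)$ has a proper second epi-derivative $q_s$, in the sense of Section~\ref{secproto}, at $x(s,t)$ for $-\dot x-A$. By the sum rule of \cite[Section~3.3]{AB}, inclusion \eqref{lin} becomes
$$ \dot z(s)+D_xA\,z(s)+\partial_tA+\partial q_s(z(s))\ni0 . $$
This is the evolution counterpart of the linearized variational inequality of \cite{AB}. Formula \eqref{jump} is a form of the classical jump rule for the transversal crossing of a hypersurface \cite{Filippov}. Here transversality is not assumed.
\end{remark}

\section{Applications to monotone flows and sweeping processes}\label{secappl}

In this section $A:\R\times\R^d\times\R^n\to\R^n$ is analytic, and Lipschitz continuous in $x$ locally uniformly in $(s,p)$.

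\subsection{Maximal monotone operators with polyhedral graph}

\begin{proposition}
Let $B$ be a maximal monotone operator on $\R^n$ whose graph is a finite union of polyhedra. For $a\in\dom B$, let $x(\cdot,p,a)$ be the solution of
$$ \dot x+A(s,p,x)+B(x)\ni0,\qquad x(0)=a . $$
On the intersection of $\R_+\times\R^d\times\dom B$ with any compact box, the map $x$ is subanalytic, Lipschitz continuous, and differentiable in every feasible direction. The corresponding trajectories consist of a uniformly bounded number of analytic arcs.
\end{proposition}

\begin{proof}
For each polyhedron of the graph, the element of least norm in its fibers is a piecewise affine selection over its projection. Hence $B$ is of type (M2). Solutions exist by \cite[Chapter~III]{Brezis}, and they are locally uniformly bounded by Gronwall's lemma. Thus (H) holds with the parameter $(p,a)$, and Theorems~\ref{thmswitch} and~\ref{thmflow} apply. Directions with a time component are handled by (D4) in the same way.
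\end{proof}

\subsection{Illustration with a one-dimensional example}

The function $f(t,x)=|x-t|$ is used in \cite{AB} to show that a parameterized second epi-derivative can be improper. Consider
$$ \dot x+\partial f(t,x)\ni3,\qquad x(0)=-4,\qquad t\in[0,1]. $$
The velocity equals $4$ until time $1+t/4$ and equals $2$ afterwards. Hence $\partial_tx=0$ before that time and $\partial_tx=\frac12$ after it. Inclusion \eqref{lin} reduces to $\dot z=0$, so the whole sensitivity is created by the jump. Formula \eqref{jump} with $\Phi=x-t$, $w^-=4$ and $\Delta=\mu=2$ gives $z^+=\frac12$, as expected.

\subsection{Sweeping processes with inequality constraints}

Let $F_1,\dots,F_k$ be analytic on $\R\times\R^d\times\R^n$ and convex in $x$. Put $C(s,p)=\{x\mid F_i(s,p,x)\le0,\ i=1,\dots,k\}$, and let $N_{C(s,p)}$ be its normal cone.

\begin{proposition}
Let $P$ be compact and subanalytic, and let $C(s,p)$ be nonempty for all $(s,p)\in[0,T]\times P$. Let $x_0$ be Lipschitz continuous and subanalytic on $P$, with $x_0(p)\in C(0,p)$. Assume one of the following conditions:
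\begin{enumerate}
\item[\rm(a)] $F_i(s,p,x)=\langle n_i,x\rangle-c_i(s,p)$, with arbitrary fixed vectors $n_i$;
\item[\rm(b)] these sets $C(s,p)$ lie in a fixed ball, and at each of their points the gradients $\nabla_xF_i$ of the active constraints are linearly independent.
\end{enumerate}
Then the sweeping process
$$ \dot x+A(s,p,x)+N_{C(s,p)}(x)\ni0,\qquad x(0)=x_0(p), $$
satisfies \textup{(H)}. In particular its solutions consist of a uniformly bounded number of analytic arcs, and all the conclusions of Theorem~\ref{thmflow} hold.
\end{proposition}

\begin{proof}
In case (a), take $\Phi=x$ and let $\varphi$ be the indicator function of the polyhedron $\{(c,\xi)\mid\langle n_i,\xi\rangle\le c_i,\ i=1,\dots,k\}$. In case (b), near a feasible point, let $\Phi$ collect the active functions $F_i$ and let $\varphi$ be the indicator function of the nonpositive orthant. Near an infeasible point the operator has empty values, which is also of the form \eqref{rep}.

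\medskip

The map $s\mapsto C(s,p)$ is Lipschitz continuous for the Hausdorff distance, uniformly in $p\in P$. This follows from \cite[Example~9.35]{RW} in case (a), and from metric regularity \cite[Example~9.44]{RW} and compactness in case (b). Solutions therefore exist and are uniformly bounded \cite{ET}.
\end{proof}

\section{Additional comments}\label{seccomments}

\subsection{Comments on analyticity and on the jumps of the derivative}

The next two examples use the fact that the projections onto the two sides of an obtuse wedge do not commute. Obtuse angles were identified as the obstruction to differentiability in \cite{BC}.

\medskip

Let $n_1,n_2\in\R^2$ be unit vectors with $\langle n_1,n_2\rangle=\frac12$, and use the coordinates $h_i=\langle n_i,x\rangle$. Consider on $[0,1]$ the sweeping process with $A=0$ and
$$ C(s)=\{h_1\le c_1(s),\ h_2\le c_2(s)\},\qquad h(0)=(t,t), $$
where $c_1$ and $c_2$ are nonincreasing from $1$ to $0$, and $t\in[0,1]$. For $t=0$ the solution is $h=0$. The first constraint pushes $h$ in the direction $-(1,\frac12)$, and the second in the direction $-(\frac12,1)$.

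\begin{example}[Failure for $C^\infty$ data]
Put $a_k=2^{-k^2}$ and $J_k=[1-2^{-k},1-2^{-k-1}]$ for $k\ge0$. On $J_k$, let both functions $c_i$ decrease from $a_k$ to $a_{k+1}$, following a rescaled copy of a fixed smooth step. For even $k$, let $c_1$ move during the first half of $J_k$ and $c_2$ during the second half. For odd $k$, reverse the order. The functions $c_i$ are $C^\infty$ on $[0,1]$, since $2^{km}a_k\to0$ for every $m$.

\medskip

Take $t=a_k$ with $k$ even. The state is at rest before $J_k$. At the end of $J_k$ it equals $(-a_k/4,0)+O(a_{k+1})$. Its later displacement is bounded by the length of the remaining path of the apex of the wedge, which is $O(a_{k+1})$. Hence $h(1)/t$ tends to $(-\frac14,0)$ along even indices. By symmetry it tends to $(0,-\frac14)$ along odd ones. The final state is not directionally differentiable at $t=0$.
\end{example}

\begin{example}[No jump rule of finite order]
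Let $c_1=(1-s)^{k+1}$ and $c_2=(1-s)^k$ with $k\ge1$, and let $t>0$ be small. The state is at rest until $c_1=t$. It then satisfies $h=(c_1,(t+c_1)/2)$ until $c_2=(t+c_1)/2$. At that time $c_2\le t$, so $c_1=o(t)$. From then on only the second constraint acts, because $\dot c_2/2\le\dot c_1$ near $s=1$. Thus $h(1)=(-t/4,0)+o(t)$.

\medskip

At $t=0$, the derivative of $h$ is therefore $(1,1)$ for $s<1$ and $(-\frac14,0)$ for $s=1$. Exchanging $c_1$ and $c_2$ changes the last value into $(0,-\frac14)$. The two problems have the same reference solution, and their data agree up to order $k-1$ at $s=1$. Since $k$ is arbitrary, no jump rule based on a fixed number of derivatives of the data at the jump time can hold at every parameter. This explains the limit in Theorem~\ref{thmlin}(iii).
\end{example}

\subsection{Comments on the submersion condition}

\begin{example}[Failure of subanalyticity]
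For $s\in[0,1]$ and $t\in[0,\frac12]$, consider in $\R^2$
$$ \dot x+\partial f(s,t,x)\ni(t^2,0),\qquad f(s,t,x)=|sx_1+tx_2|,\qquad x(0)=0 . $$
Here $\Phi=sx_1+tx_2$ is a polynomial, and $D_x\Phi$ fails to be surjective only at $s=t=0$. For $t>0$ the solution is
$$ x(s,t)=t^3\arsinh(s/t)\,\frac{(t,-s)}{\sqrt{s^2+t^2}} . $$
Indeed $\Phi$ vanishes along this curve, and $\dot x=(t^2,0)-\lambda\cdot(s,t)$ with
$$ 0\le\lambda=\frac{t^2s+x_1}{s^2+t^2}\le\frac{3t}{2}\le1 . $$
Thus $|x(1,t)|=t^3\arsinh(1/t)$, which is equivalent to $t^3\log(1/t)$ as $t\downarrow0$. By (D4), this function is not subanalytic.
\end{example}

The solution in this example is still differentiable in $t$. We do not know whether finite switching and directional differentiability persist for general analytic convex constraints under Slater's condition alone.

\begin{thebibliography}{99}

\bibitem{AB} S.~Adly and L.~Bourdin. Sensitivity analysis of variational inequalities via twice epi-differentiability and proto-differentiability of the proximity operator. \emph{SIAM J. Optim.} 28 (2018), 1699--1725.

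\bibitem{Ballard} P.~Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. \emph{Arch. Ration. Mech. Anal.} 154 (2000).

\bibitem{BlC} S.~Blomeyer and C.~Christof. Directional differentiability for the solution map of the bilateral parabolic obstacle problem. Preprint, arXiv:2609.12979, 2026.

\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~Lewis. Tame functions are semismooth. \emph{Math. Program.} 117 (2009).

\bibitem{Brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{BC} M.~Brokate and C.~Christof. Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. Preprint, 2025.

\bibitem{BK} M.~Brokate and P.~Krej\v{c}\'{\i}. Weak differentiability of scalar hysteresis operators. \emph{Discrete Contin. Dyn. Syst.} 35 (2015).

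\bibitem{CPS} M.K.~Camlibel, J.-S.~Pang and J.~Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.} 45 (2006).

\bibitem{CS} M.K.~Camlibel and J.M.~Schumacher. Linear passive systems and maximal monotone mappings. \emph{Math. Program.} 157 (2016).

\bibitem{Christof} C.~Christof. Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities. \emph{SIAM J. Control Optim.} 57 (2019).

\bibitem{DD} A.~Daniilidis and D.~Drusvyatskiy. Sweeping by a tame process. \emph{Ann. Inst. Fourier} 67 (2017).

\bibitem{vdD} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15 (1986).

\bibitem{vdDM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996).

\bibitem{ET} J.F.~Edmond and L.~Thibault. Relaxation of an optimal control problem involving a perturbed sweeping process. \emph{Math. Program.} 104 (2005).

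\bibitem{Filippov} A.F.~Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{HP} L.~Han and J.-S.~Pang. Non-Zenoness of a class of differential quasi-variational inequalities. \emph{Math. Program.} 121 (2010).

\bibitem{LR} D.~Lipshutz and K.~Ramanan. On directional derivatives of Skorokhod maps in convex polyhedral domains. \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{MR} A.~Mandelbaum and K.~Ramanan. Directional derivatives of oblique reflection maps. \emph{Math. Oper. Res.} 35 (2010).

\bibitem{Moreau} J.-J.~Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations} 26 (1977).

\bibitem{PS} J.-S.~Pang and D.E.~Stewart. Solution dependence on initial conditions in differential variational inequalities. \emph{Math. Program.} 116 (2009).

\bibitem{RW} R.T.~Rockafellar and R.J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.

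\bibitem{SP} J.~Shen and J.-S.~Pang. Linear complementarity systems: Zeno states. \emph{SIAM J. Control Optim.} 44 (2005).

\bibitem{Sussmann0} H.J.~Sussmann. A bang-bang theorem with bounds on the number of switchings. \emph{SIAM J. Control Optim.} 17 (1979).

\bibitem{Sussmann} H.J.~Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. \emph{J. Differential Equations} 43 (1982).

\bibitem{TC} L.Q.~Thuan and M.K.~Camlibel. On the existence, uniqueness and nature of Carath\'eodory and Filippov solutions for bimodal piecewise affine dynamical systems. \emph{Systems Control Lett.} 68 (2014).

\end{thebibliography}

\end{document}
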